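# Blind Time and Decay-Rate Limits for Integrator-Augmented Estimation of Charge State and Crossover in Disproportionation Redox Flow Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a pump can hide crossover from the voltage of a disproportionation redox flow battery, and how this limits observer design. The setting is the noise-free nominal model of Ascencio et al. The crossover flux is generated by $l$ integrators, and the measured ratio of flow rate to reservoir volume varies arbitrarily in $[a,b]$, with $0<a<b$. Although every constant flow makes this model observable, a varying flow can keep it unobservable for a maximal time $T_l$. This time lies within $2/(b-a)$ of $\xi_l/a$, where $\xi_l\sim2l$ is the largest zero of a Laguerre polynomial. The supremum $\alpha_l$ of the decay rates certified by a common quadratic Lyapunov function is found exactly, and it decreases strictly with every added integrator. No linear observer scheduled on the present flow rate, of any order, can guarantee a rate above $2l/T_l\le6\alpha_l$. Estimators that remember the flow can reach any rate $\alpha$, but their least overshoot is $\exp((T_l+o(1))\alpha)$ as $\alpha\to\infty$. For the published prototype, $T_3\approx25.9$ min and $1/\alpha_3\approx7.64$ min.

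## I. Introduction

The state of charge of a redox flow battery is commonly inferred from its voltage, for instance by extended Kalman filters [3] or sliding-mode observers [4]. For disproportionation redox flow batteries (DRFBs), Ascencio et al. estimate the crossover flux as well, first with an adaptive law [2] and then with a chain of $l$ integrators appended to the battery states [1]. The gain in [1] comes from a polytopic linear matrix inequality (LMI), which covers every flow history in a prescribed range.

The latter design has a particular feature. The flow couples the reservoir to the cell, and the integrators make the reservoir state a polynomial in time. A flow that follows the logarithmic derivative of this polynomial replenishes the cell exactly as fast as crossover drains it, so the voltage stays constant. This suggests a question that is not raised in [1], [2]: *for how long can an admissible flow conceal crossover in this way, and what does that cost an observer?*

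Several ingredients have precedents. Inputs that destroy observability are classical [5]. Approximation of a constant $c$ by logarithmic derivatives of polynomials was studied by Danchenko and Kondakova [6] and by Komarov [7]. The order-sharp estimates of [7] concern intervals shorter than $l/(4|c|)$, whereas the threshold found here, for a fixed range and large $l$, is near $2l/a$. Exact robustness margins of feedback loops have been computed by interpolation [8]. Linear parameter-varying (LPV) estimation has been analysed with non-quadratic norms [9], and finite maximal decay rates occur under persistent excitation [10]. An upper bound on the rate certified by a polytopic observer LMI was recently given for a two-state gene network [11]. No earlier determination of the quantities below has been found.

This paper answers the question for the nominal model of [1]. Theorem 1 locates the blind time. Theorem 2 solves the decay-rate LMI for every $l$ and every flow range. Theorem 3 links the two, and shows that one constant gain comes within a factor of six of every LPV observer, with a factor tending to one as $l\to\infty$ for a fixed range. Measurement noise and errors in the crossover model are not treated.

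### A. Notation

The space of real polynomials of degree at most $l$ is $\mathcal P_l$, and $D$ denotes differentiation. The Euclidean norm is $\|\cdot\|$, and $P\succ0$ means that $P$ is symmetric positive definite. The Laguerre polynomials are $L_k^{(\nu)}$, with $L_k=L_k^{(0)}$. Write
$$l=2k-1+\nu,\qquad \nu\in\{0,1\},$$
and let $\xi_l$ be the largest zero of $L_k^{(\nu)}$. Thus $\xi_1=1$, $\xi_2=2$ and $\xi_3=2+\sqrt2$. It is known that $\xi_l=2l+O(l^{1/3})$ [12, §6.32]. Also $\xi_l\ge l$, because $\xi_l$ is the largest eigenvalue of the Laguerre Jacobi matrix, whose last diagonal entry is $l$.

## II. Modeling DRFBs

### A. Lumped Parameter Model

At zero current, the model of [1] is
$$
\frac{d\,SOC}{dt}=-\frac{Q_x}{c_0V_{\rm res}},\qquad
\frac{d\,SOC_{\rm cell}}{dt}=\frac{Q\,(SOC-SOC_{\rm cell})}{\epsilon V_{\rm cell}}-\frac{Q_x}{\epsilon c_0V_{\rm cell}}. \tag{1}
$$
Here $Q$ is the flow rate, $Q_x$ the crossover flux, $c_0$ the initial concentration and $\epsilon$ the electrode porosity. The reservoir and half-cell volumes are $V_{\rm res}$ and $V_{\rm cell}$. The voltage determines $y=SOC_{\rm cell}$ through the Nernst equation.

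### B. Augmented Model

In [1], $Q_x=\Psi\theta$, where $\Psi$ is a non-zero weighting function and $d^l\theta/dt^l=0$ with $l\ge1$.

**Condition 1.** The crossover model is exact, $\Psi$ is constant, and $y$ is measured without error. The initial augmented state is unknown.

**Condition 2.** The measured signal $q=Q/V_{\rm res}$ may be any measurable function with values in $[a,b]$, where $0<a<b$. Such flows are called *admissible*.

Under Condition 1, the response to a known current can be subtracted, so zero current entails no loss of generality. The function $p=SOC$ belongs to $\mathcal P_l$. With $r=V_{\rm res}/(\epsilon V_{\rm cell})$, the model becomes
$$\dot y=r(\dot p+qp-qy). \tag{2}$$
Put $\chi=(p,\dot p,\dots,p^{(l)})^\top$ and $x=(\chi;y)$. Let $S$ be the shift matrix for which $\dot\chi=S\chi$, and let $d_q^\top\chi=\dot p+qp$. Then
$$
\dot x=A(q)x,\quad y=Cx,\qquad
A(q)=\begin{pmatrix}S&0\\ r d_q^\top&-rq\end{pmatrix},\quad C=(0,\dots,0,1). \tag{3}
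$$
Up to a constant change of coordinates, $A(q)$ is the matrix $\mathcal A(Q)$ in the LMI of [1], with positive integrator gains. That matrix does not depend on $\Psi$, so the statements below about the LMI hold for every $\Psi$.

**Definition 1.** An admissible flow is *blind* on $[0,T]$ if (3) has a non-zero solution with $y\equiv0$ there. The *blind time* $T_l$ is the supremum of such $T$.

**Property 1.** A blind flow on $[0,T]$ exists if and only if some non-zero $p\in\mathcal P_l$ satisfies
$$\dot p+ap\le0\le\dot p+bp\quad\text{on }[0,T]. \tag{4}$$
In that case $p>0$ on $[0,T]$, and $q=-\dot p/p$ is blind.

*Proof.* By (2), $y\equiv0$ means that $y(0)=0$ and $\dot p=-qp$ almost everywhere. A non-zero solution $p$ never vanishes. After a change of sign it is positive, and (4) follows by continuity. Conversely, (4) gives $p\ge0$ and $|\dot p|\le bp$. By Gronwall's inequality $p$ has no zero, so $-\dot p/p$ is admissible. ∎

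A constant flow is never blind, since no non-zero polynomial solves $\dot p=-qp$. On the other hand, $p=1-at$ shows that
$$T_l\ge1/a-1/b. \tag{5}$$

Blind flows have a direct physical meaning. For $y_0\in(0,1)$ and small $\delta>0$, the functions
$$SOC_{\rm cell}=y_0,\qquad SOC=y_0+\delta p,\qquad Q_x=-\delta c_0V_{\rm res}\dot p>0$$
solve (1). This battery is self-discharging, but it has the same voltage as a battery at rest with no crossover. The hidden difference decays only as $\exp(-\int q)$. The example remains valid when $\Psi$ depends on $SOC_{\rm cell}$, as it does in the experiment of [1], because $SOC_{\rm cell}$ is constant.

## III. Observer Limits

### A. Blind Time

The following facts are used [12, §§5.1, 15.3], [17]. For the weight $e^{-s}$ on $[0,\infty)$ there is a quadrature rule with positive weights that is exact on $\mathcal P_l$ and has all its nodes in $[0,\xi_l]$. It is the Gauss rule if $\nu=0$, and the Gauss–Radau rule with a node at $0$ if $\nu=1$.

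Write $L=L_k^{(\nu)}$ and $\xi=\xi_l$, and put
$$
\ell(s)=\frac{L(s)}{\xi-s},\qquad f(s)=s^{\nu/2}e^{-s/2}L(s),\qquad h=\int_0^\infty f^2\,ds=\frac{(k+\nu)!}{k!}.
$$
For the weight function $s^\nu e^{-s}$, the Gauss weight at $\xi$ is $h/(\xi L'(\xi)^2)$. This and orthogonality give
$$
\int_0^\infty s^\nu\ell^2e^{-s}ds=\frac h\xi,\qquad \int_0^\infty s^\nu(\xi-s)\ell^2e^{-s}ds=0. \tag{6}
$$
Finally, $f(s)^2\le h$ for all $s\ge0$. Indeed, $f(s)^2/h$ is the squared modulus of a matrix element of the unitary displacement operator between two normalised oscillator states [13].

**Lemma 1.** *For $0\le s\le\xi$, $\ f(s)^2\le2h(1-s/\xi)$.*

*Proof.* The function $w=\sqrt s\,f$ satisfies [12, (5.1.2)]
$$w''+Rw=0,\qquad R(s)=\frac{2k+\nu+1}{2s}+\frac{1-\nu^2}{4s^2}-\frac14 .$$
The coefficient $R$ is strictly decreasing. Since $|w|$ has a local maximum beyond $\xi$, where necessarily $R\ge0$, it follows that $R>0$ on $(0,\xi]$.

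Let $s_*$ maximise $|w|$ between $\xi$ and the preceding zero of $w$, which may be $0$. On $[s_*,\xi]$ the function $|w|$ is concave and vanishes at $\xi$. Hence $|w(s)|/(\xi-s)$ is non-decreasing there. For $s_*\le s<\xi$, (6) then yields
$$
\frac{w(s)^2}{\xi-s}\le\int_s^\xi\frac{w(\sigma)^2}{(\xi-\sigma)^2}\,d\sigma\le\xi\int_0^\infty\sigma^\nu\ell^2e^{-\sigma}d\sigma=h .
$$
Sonin's function $w^2+w'^2/R$ has derivative $-R'w'^2/R^2\ge0$. Therefore $w(s)^2\le w(s_*)^2$ for $s\le s_*$, and the same bound holds for these $s$.

Thus $sf^2\le h(\xi-s)$ on $[0,\xi]$. Adding $(\xi-s)f^2\le h(\xi-s)$ completes the proof. ∎

**Theorem 1.** *Let Conditions 1–2 hold and let $\beta=b/a-1$. The supremum $T_l$ is attained, and*
$$
\frac{\xi_l}{a}-\frac2{b-a}<\frac{\xi_l}{a}\cdot\frac{\beta\xi_l}{\beta\xi_l+2}\le T_l<\frac{\xi_l}{a}. \tag{7}
$$
*For every $T>T_l$ there is $c_T>0$ such that $\int_0^Ty^2dt\ge c_T\|x(0)\|^2$ for all admissible flows and all initial states.*

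*Proof.* Rescale time so that $a=1$. Put $\bar p(s)=p(T-s)$ and $u=\bar p'-\bar p$. Then (4) is equivalent to
$$0\le u\le\beta\bar p\quad\text{on }[0,T]. \tag{8}$$
The map $\bar p\mapsto u$ is a bijection of $\mathcal P_l$, with inverse
$$e^{-s}\bar p(s)=-\int_s^\infty u(\sigma)e^{-\sigma}d\sigma . \tag{9}$$

*Upper bound.* A non-zero solution of (8) has $\bar p(0)>0$ by Property 1, so $\int_0^\infty ue^{-s}ds<0$. If $T\ge\xi$, then $u$ is non-negative at all quadrature nodes and this integral is non-negative. Hence $T<\xi$. Normalising the coefficients of $p$ and passing to a limit in (4) shows that the supremum is attained.

*Lower bound.* Take $T=\beta\xi^2/(\beta\xi+2)$ and
$$u(s)=s^\nu(T-s)\ell(s)^2 .$$
This polynomial has degree $l$ and is non-negative on $[0,T]$. By (6) and (9), $\bar p(0)=(\xi-T)h/\xi$, and $e^{-s}\bar p(s)$ is non-decreasing on $[0,T]$. On that interval $(T-s)/(\xi-s)\le T/\xi$. Lemma 1 therefore gives
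$$
e^{-s}u(s)=\frac{T-s}{\xi-s}\cdot\frac{f(s)^2}{\xi-s}\le\frac{2Th}{\xi^2}=\beta\bar p(0)\le\beta e^{-s}\bar p(s).
$$
This proves (8). The first inequality in (7) follows from $\xi-T=2\xi/(\beta\xi+2)<2/\beta$.

*Uniform observability.* Suppose that no $c_T$ exists. Then there are flows $q_n$ and solutions $x_n$ with $\|x_n(0)\|=1$ and $\int_0^Ty_n^2dt\to0$. Along a subsequence, $q_n$ converges weak-$*$ to an admissible flow, and $x_n$ converges uniformly by the Arzelà–Ascoli theorem. Since $A$ is affine in $q$, the limits satisfy the integral form of (3). The limit solution is non-zero and has $y\equiv0$, which contradicts $T>T_l$. ∎

An *estimator* is any rule, possibly nonlinear, that forms $\hat x(t)$ from $q$ and $y$ on $[0,t]$. It has *rate* $\alpha>0$ and *overshoot* $M$ if
$$\|x(t)-\hat x(t)\|\le Me^{-\alpha t}\|x(0)\| \tag{10}$$
for all $t\ge0$, all initial states and all admissible flows.

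**Corollary 1.** *Under Conditions 1–2 every rate is achieved by some estimator. The infimum $M_l(\alpha)$ of the possible overshoots satisfies*
$$\lim_{\alpha\to\infty}\alpha^{-1}\log M_l(\alpha)=T_l .$$

*Proof.* Let $x$ be a non-zero solution with $y\equiv0$ on $[0,T_l]$. The solutions $x$ and $-x$ produce the same data, so one of them has error at least $\|x(T_l)\|$ at time $T_l$. Thus $M_l(\alpha)\ge e^{\alpha T_l}\|x(T_l)\|/\|x(0)\|$.

Conversely, fix $T>T_l$ and set $\hat x=0$ before $T$. At time $T$, least squares recovers $x(0)$ exactly by Theorem 1, and (3) is then propagated. This gives $M_l(\alpha)\le\exp\big((\alpha+\max_q\|A(q)\|)T\big)$. Let $\alpha\to\infty$ and then $T\downarrow T_l$. ∎

### B. Polytopic Design Approach

The observer $\dot{\hat x}=A(q)\hat x+K(y-C\hat x)$ has rate $\alpha$ if there is $P\succ0$ such that
$$
(A(q)-KC)^\top P+P(A(q)-KC)+2\alpha P\prec0,\qquad q\in\{a,b\}. \tag{11}
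$$
Condition (4) says that $(\dot p+ap)(\dot p+bp)$ is non-positive at each instant. The LMI is governed by an average of the same product,
$$G_\alpha(p)=\int_{-\infty}^0e^{2\alpha t}(\dot p+ap)(\dot p+bp)\,dt .$$

**Lemma 2.** *For $\alpha>0$, (11) has a solution $P\succ0$, $K$ if and only if $G_\alpha$ is positive definite on $\mathcal P_l$. The same is true if $K$ may depend on $q$.*

*Proof.* Identify $p$ with $\chi=\chi(0)$, and put $u=d_a^\top\chi$, $v=d_b^\top\chi$ and $S_\alpha=S+\alpha I$. Partition $P$ into a leading block $X$, a last column $g$ and a scalar corner. For $x=(\chi;0)$, the quadratic form in (11) equals
$$2\chi^\top XS_\alpha\chi+2r(g^\top\chi)(d_q^\top\chi), \tag{12}$$
whatever the gain.

Suppose that (11) holds. Then (12) is negative for $\chi\neq0$ and all $q\in[a,b]$, because it is affine in $q$. If $uv\le0$, some such $q$ has $d_q^\top\chi=0$, and hence $\chi^\top XS_\alpha\chi<0$. The form $uv$ takes negative values, so the strict S-lemma [14, §2.6.3] provides $\tau\ge0$ with
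$$2\chi^\top XS_\alpha\chi<\tau uv\quad\text{for all }\chi\ne0 .$$
Integrating along $e^{S_\alpha t}\chi$ over $t\le0$ gives $0<\chi^\top X\chi<\tau G_\alpha(p)$. Thus $G_\alpha$ is positive definite.

Conversely, let $G\succ0$ be the matrix of $G_\alpha$, and let $Y=\int_{-\infty}^0e^{S_\alpha^\top t}e^{S_\alpha t}dt$. Differentiation along $e^{S_\alpha t}\chi$ gives
$$2\chi^\top GS_\alpha\chi=uv,\qquad 2\chi^\top YS_\alpha\chi=\|\chi\|^2 .$$
Choose $X=G-\delta Y\succ0$ with $\delta>0$ small, and $g=-(d_a+d_b)/(2r)$. Take the corner large enough that $P\succ0$. Then (12) equals $-u^2-\delta\|\chi\|^2$ at $q=a$, and $-v^2-\delta\|\chi\|^2$ at $q=b$. Both forms are negative definite on $\ker C$. By Finsler's lemma [14], the single gain $K=\mu P^{-1}C^\top$ satisfies (11) for large $\mu$. ∎

Put $m=\alpha(a+b)-ab$ and define polynomials in $\alpha$ by
$$
\Delta_{-1}=1,\qquad\Delta_0=ab,\qquad \Delta_n=(4\alpha^2-2m)\Delta_{n-1}-m^2\Delta_{n-2}. \tag{13}
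$$

**Theorem 2.** *Let $0<a<b$ and $l\ge1$. For $\alpha>0$, the LMI (11) is feasible if and only if $\alpha<\alpha_l$, where $\alpha_l$ is the least positive zero of $\Delta_l$. Moreover:*

1. $\dfrac{ab}{b-a}=\alpha_1>\alpha_2>\dots>a$.
2. *If $lb<(l+1)a$, then $\alpha_l>b$.*
3. *If $lb>(l+1)a$, put $c=(a+b)/2$ and $\rho=(b-a)/2$. Then $\alpha_l=c-\rho\cos\varphi_l$, where $\varphi_l$ is the least solution in $(0,\pi)$ of*
$$\varphi+2(l+1)\arg(c-\rho e^{-i\varphi})=\pi. \tag{14}$$
4. *For fixed $a,b$ and $l\to\infty$,* $\ \alpha_l-a\sim\dfrac{\pi^2a^2}{4(b-a)\,l^2}$.

*Proof.* Feasibility of (11) is an open condition, and it persists when $\alpha$ decreases. With $w=e^{at}p$,
$$G_a(p)=\int_{-\infty}^0\dot w^2dt+\tfrac12(b-a)w(0)^2>0\quad\text{for }p\neq0 .$$
By Lemma 2, the feasible set is therefore an interval $(0,\alpha_l)$ with $a<\alpha_l\le\infty$.

The polynomials $\phi_j(t)=\sqrt{2\alpha}\,L_j(-2\alpha t)$ are orthonormal for the weight $e^{2\alpha t}$ on $(-\infty,0]$. Set $\phi_{-1}=0$ and $\psi_j=\phi_j-\phi_{j-1}$. The identity $L_j'-L_{j-1}'=-L_{j-1}$ gives
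$$(D+q)\psi_j=q\phi_j+(2\alpha-q)\phi_{j-1}. \tag{15}$$
In the basis $\psi_0,\dots,\psi_l$, the matrix of $G_\alpha$ is thus tridiagonal. Its first diagonal entry is $ab$, its other diagonal entries are $4\alpha^2-2m$, and its off-diagonal entries are $m$. Its leading minors are $\Delta_0,\dots,\Delta_l$.

Since $\Delta_1=a^2b^2-\alpha^2(b-a)^2$, it follows that $\alpha_l\le\alpha_1=ab/(b-a)$. The matrix is positive definite below $\alpha_l$ and singular at $\alpha_l$. Hence $\alpha_l$ is the least positive zero of $\Delta_l$.

*Item 1.* Set $\alpha_0=\infty$ and suppose that $\alpha_n<\alpha_{n-1}$. At $\alpha=\alpha_n>a$ one has $m>0$, so $\Delta_{n+1}=-m^2\Delta_{n-1}<0$. Hence $\alpha_{n+1}<\alpha_n$.

*Item 2.* At $\alpha=b$, (13) gives $\Delta_n=b^{2n+1}((n+1)a-nb)$. This is positive for all $n\le l$.

*Item 3.* For $\varphi\in(0,\pi)$ put $\zeta=c-\rho e^{-i\varphi}$, $\alpha=\operatorname{Re}\zeta$ and $\vartheta=2\arg\zeta\in(0,\pi)$. Direct calculation gives
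$$
m=|\zeta|^2,\qquad4\alpha^2-2m=2m\cos\vartheta,\qquad ab\,e^{i\vartheta}-m=2\alpha\rho\,e^{i(\vartheta+\varphi)} .
$$
The solution of (13) is therefore
$$
\Delta_n=m^n\,\frac{ab\sin((n+1)\vartheta)-m\sin(n\vartheta)}{\sin\vartheta}
=2\alpha\rho\,m^n\,\frac{\sin(\varphi+(n+1)\vartheta)}{\sin\vartheta}.
$$
The phase $\Theta(\varphi)=\varphi+(l+1)\vartheta$ is positive on $(0,\pi)$, with $\Theta(0)=0$ and $\Theta(\pi)=\pi$. Also $\Theta'(\pi)=1-(l+1)(b-a)/b<0$. So $\Theta$ reaches $\pi$ inside $(0,\pi)$, and the first such point gives the first zero of $\Delta_l$.

*Item 4.* For each fixed $\varphi\in(0,\pi)$, $\Theta(\varphi)\to\infty$ as $l\to\infty$, so $\varphi_l\to0$. Since $\vartheta=2\rho\varphi/a+O(\varphi^3)$, (14) gives $\varphi_l\sim\pi a/(2\rho l)$. Finally, $\alpha_l-a\sim\rho\varphi_l^2/2$. ∎

Two consequences follow for the design problem of [1]. Its vertex constraints are equivalent to
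$$(\mathcal A-KC_e)^\top P+P(\mathcal A-KC_e)+\overline W+P^2/\bar\alpha\preceq0,\qquad \overline W\succeq W\succ0,$$
where $\bar\alpha>0$ is a free variable.

First, this problem is feasible for every $l$ and every flow range. It suffices to multiply a solution $P$ of (11) by a large constant and then take $\bar\alpha$ large.

Second, every solution satisfies $\lambda_{\min}(W)/(2\lambda_{\max}(P))<\alpha_l$. The exponent in [1, Theorem 1] is at most this quotient, so no tuning raises it to $\alpha_l$.

### C. Scheduled Observers of Arbitrary Order

**Definition 2.** An *LPV observer* is an estimator
$$\dot\eta=F(q)\eta+N(q)y,\qquad\hat x=H(q)\eta+E(q)y,\qquad\eta(0)=0,$$
of any finite dimension, whose matrices are bounded Borel functions of the present value of $q$. The supremum of the rates achieved by such observers, in the sense of (10), is denoted $\alpha_l^*$.

No Lyapunov function is prescribed, and the overshoot may be arbitrarily large. The next lemma is a known restriction on fast decreasing polynomials (see [15]). A short proof is included.

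**Lemma 3.** *If $w\in\mathcal P_l$, $w(0)=1$ and $|w(t)|\le e^{-\alpha t}$ on $[0,T]$, then $\alpha T\le2l$.*

*Proof.* The function
$$W(z)=z^l\,w\big(T(2-z-z^{-1})/4\big)\,e^{\alpha T(1-z)/2}$$
is entire and real on the real axis. On the unit circle, $t=T(1-\operatorname{Re}z)/2$ lies in $[0,T]$, and $|W(z)|=|w(t)|e^{\alpha t}\le1$. Thus $W\le1$ on $[0,1]$ by the maximum principle. Since $W(1)=1$, it follows that $0\le W'(1)=l-\alpha T/2$. ∎

**Lemma 4.** *For all $l\ge1$ and $0<a<b$, $\ T_l\ge l/(3\alpha_l)$.*

*Proof.* For $l=1$, (5) gives $T_1\ge1/\alpha_1$. If $\beta\ge1/l$, then $\beta\xi_l\ge1$, and (7) gives $T_l\ge l/(3a)>l/(3\alpha_l)$.

It remains to treat $l\ge2$ and $\beta<1/l$. Rescale time so that $b=1$. By item 2 of Theorem 2, $\alpha=\alpha_l>1$. Put $\gamma=2\alpha-1$, so that $\gamma>\alpha$.

Let $J\phi_j=\phi_{j-1}$. By (15), on $\mathcal P_l$,
$$(D+1)^{-1}=(I-J)(I+\gamma J)^{-1}=I-2\alpha\sum_{j=1}^l(-\gamma)^{j-1}J^j .$$
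In the basis $\phi_j$, the symmetric part of this operator has unit diagonal, and its other entries have modulus at most $\gamma^l$. Its eigenvalues are therefore at most $(l+1)\gamma^l$.

Some non-zero $p$ has $G_\alpha(p)=0$. With $v=(D+1)p$, this reads $\langle v,v\rangle=(1-a)\langle(D+1)^{-1}v,v\rangle$ in the weighted inner product. Hence
$$(1-a)(l+1)\gamma^l\ge1. \tag{16}$$

Now put $T=l/(3\alpha)$, let $\mathcal C_l$ be the Chebyshev polynomial of the first kind, and define
$$\bar v(s)=1+\mathcal C_l(2s/T-1),\qquad\bar p(s)=\int_0^\infty e^{-\sigma}\bar v(s+\sigma)\,d\sigma .$$
Then $\bar p\in\mathcal P_l$ and $\bar p-\bar p'=\bar v$. So $p(t)=\bar p(T-t)$ satisfies (4) provided that $0\le\bar v\le(1-a)\bar p$ on $[0,T]$.

On that interval $0\le\bar v\le2$. For $\sigma\ge0$, $\bar v(T+\sigma)\ge\frac12(4\sigma/T)^l$, because the zeros of $\mathcal C_l$ lie in $[-1,1]$. Consequently, for $s\in[0,T]$,
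$$
\bar p(s)\ge\frac{l!}2\,e^{-T}\Big(\frac4T\Big)^l=\frac{l!}2\Big(\frac6l\Big)^l\big(2\alpha e^{-1/(3\alpha)}\big)^l\ge\frac{l!}2\Big(\frac6l\Big)^l\gamma^l ,
$$
where $2\alpha e^{-1/(3\alpha)}\ge2\alpha-2/3>\gamma$ was used.

Finally, $l!\,(6/l)^l\ge4(l+1)$ for $l\ge2$. At $l=2$ this is $18\ge12$, and each increment of $l$ multiplies the left side by more than $6/e>2$. Together with (16), this gives $(1-a)\bar p\ge2\ge\bar v$. ∎

**Theorem 3.** *Under Conditions 1–2,*
$$\alpha_l\le\alpha_l^*\le\frac{2l}{T_l}\le6\alpha_l . \tag{17}$$
*For fixed $a,b$ and $l\to\infty$, $\ \alpha_l^*=a+O(l^{-2/3})$, and hence $\alpha_l^*/\alpha_l\to1$.*

*Proof.* The first inequality follows from Theorem 2, and the last from Lemma 4.

For the middle one, consider an LPV observer with rate $\alpha$. As in the construction of extremal norms [16], define
$$V(x_0)=\sup_{q(\cdot),\ t\ge0}e^{\alpha t}\|x(t)-\hat x(t)\|,\qquad x(0)=x_0,\quad\eta(0)=0 .$$
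This is finite by (10). It is a seminorm, because the error is linear in $x_0$.

Let $x(t)$ be a non-zero solution with $y\equiv0$ on $[0,T_l]$. Along it $\eta\equiv0$ and $\hat x\equiv0$, so $V(x(0))\ge\|x(0)\|>0$. At any $\tau\le T_l$ the observer is still in its initial state, and the blind flow may be continued by any admissible flow. Therefore
$$V(x(\tau))\le e^{-\alpha\tau}V(x(0)).$$
By the Hahn–Banach theorem there is a linear functional $\Lambda$ with $|\Lambda|\le V$ and $\Lambda(x(0))=V(x(0))$. On $[0,T_l]$ the components of $x=(\chi;0)$ are polynomials of degree at most $l$. Lemma 3, applied to $w(t)=\Lambda(x(t))/V(x(0))$, gives $\alpha T_l\le2l$.

For the asymptotic statement, (7) gives $aT_l=2l+O(l^{1/3})$, while $\alpha_l>a$. ∎

The estimator of Corollary 1 escapes (17) because its observability Gramian records the flow even while $y$ is zero. An LPV observer retains nothing from such an interval.

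## IV. Results for the Published Prototype

The design in [1] uses $l=3$, $V_{\rm res}=17.6$ mL and flows between $2.25$ and $18$ mL/min. Thus $b=8a$ and $1/a\approx7.822$ min. Table I lists rounded values obtained from (13) and (7).

**Table I.** Limits for the flow range used in [1].

| $l$ | $\alpha_l/a$ | $1/\alpha_l$ (min) | Upper bound $\xi_l/a$ on $T_l$ (min) |
|---|---|---|---|
| 1 | 1.143 | 6.84 | 7.82 |
| 2 | 1.046 | 7.48 | 15.64 |
| 3 | 1.024 | 7.64 | 26.71 |

For this design the blind time can be found exactly.

**Property 2.** If $b=8a$, then $T_3=(17+\sqrt{163})/(9a)$.

*Proof.* Take $a=1$, so that $\beta=7$. The positive functional $\mathcal M(u)=u(0)+7\int_0^\infty ue^{-s}ds$ has moments $8,7,14,42$. Its quadratic orthogonal polynomial is $9s^2-34s+14$, with zeros $s_\pm=(17\pm\sqrt{163})/9$. On cubics, $\mathcal M(u)$ is therefore a positive combination of $u(s_-)$ and $u(s_+)$.

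Suppose that (8) holds with $T>s_+$. By (9), $\mathcal M(u)=u(0)-7\bar p(0)\le0$. The cubic $u$ is non-negative on $[0,T]$, so it has double zeros at both $s_\pm$. Hence $u=0$ and $\bar p=0$.

For $T=s_+$, take $u=(1-s/s_-)^2(1-s/s_+)$. Then $\mathcal M(u)=0$, so $7\bar p(0)=1$ and $7e^{-s}\bar p\ge1$ on $[0,T]$. It suffices to show that $e^{-s}u\le1$ there. This is clear on $[0,s_-]$. On $[s_-,s_+]$,
$$e^{-s}u\le e^{-1-s_-}\,\frac{(s_+-s_-)^2}{4s_-^2s_+}<0.64 .$$
Thus (8) holds. ∎

In the nominal model of the prototype, an admissible flow can therefore conceal crossover for about $25.9$ min, and for no longer. The polytopic LMI can certify any time constant above $1/\alpha_3\approx7.64$ min, and none below it. By Theorem 3, no LPV observer can guarantee a time constant below $T_3/6\approx4.31$ min.

## V. Concluding Remarks

For the nominal integrator-augmented DRFB model, the time for which a varying flow can conceal crossover has been located within $2/(b-a)$ of a scaled Laguerre zero. This time sets the exponential cost in overshoot of fast estimation, and it bounds the rate of every linear observer scheduled on the present flow. The best rate of the polytopic LMI has been obtained exactly. It decreases to $a$, the lowest flow rate divided by the reservoir volume, as integrators are added.

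These are worst-case limits over flows with no bound on their rate of change. They do not restrict a design made for a single constant flow. The exact value of $\alpha_l^*$ within the bounds (17) remains open.
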